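\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{A short proof that the Lasso recovers the direction\\ of a sparse single index classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares over an $\ell_1$ ball estimates the direction of a sparse
classifier when the predictors are Gaussian and the link function is unknown.
We prove this from scratch with one scalar tail bound, one union bound and one
variance computation. The result is the main theorem of Liu and Jia (2015) in
corrected form, for every feasible radius and with a smaller failure
probability. That theorem is false as printed, and we give examples showing
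that each correction is needed.
\end{abstract}

\section{Introduction}

One of the oldest ways to build a classifier is to regress the labels on the
predictors by least squares. For two classes this gives the direction of linear
discriminant analysis \citep{fisher}. When there are many predictors it is
natural to add an $\ell_1$ constraint, which leads to the Lasso
\citep{tibshirani}.

Binary labels do not follow a linear model. A more plausible assumption, which
includes logistic and probit regression, is the single index model
$E(y\mid x)=F(x^T\beta^*)$ with $F$ unknown. For Gaussian predictors,
\citet{brillinger} observed that the population least squares coefficient is
still a multiple of $\beta^*$. \citet{pv13} estimated a sparse $\beta^*$ in this
model by maximizing a linear function. Error bounds for the Lasso were then
given by \citet{pv16} and \citet{liujia}, and \citet{genzel} treated other
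convex losses. All of these analyses rest on estimates for suprema of random
processes, expressed through the Gaussian mean width.

This paper gives an elementary proof of the main theorem of \citet{liujia},
after correcting its statement. We bound the excess loss from below on a finite
grid. Every point of the $\ell_1$ ball is the mean of a random grid point with
small variance. Since the loss is quadratic, the bound passes to the whole ball
by taking an expectation. The random grid point is Maurey's \citep{pisier}, and
the way we use it comes from the work of \citet{lecue} on convex aggregation.

Section~\ref{sec:main} states the results and compares them with earlier work,
and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples}, which is
not needed for those proofs, contains the counterexamples to the printed
statement. Section~\ref{sec:conclusions} concludes.

\section{The Lasso under a single index model}
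\label{sec:main}

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, be i.i.d.\ with
\begin{equation}\label{eq:model}
x_i\sim N(0,I_p),\qquad E(y_i\mid x_i)=F(x_i^T\beta^*),\qquad \|\beta^*\|_2=1 .
\end{equation}
Put $\lambda=E[F(Z)Z]$ with $Z\sim N(0,1)$, and assume $\lambda>0$. The Gaussian
design and the positivity of $\lambda$ are also used throughout the proofs of
\citet{liujia}. Since $|F|\le1$, we have $\lambda\le\sqrt{2/\pi}<0.8$. The Lasso
with radius $R$ is
\begin{equation}\label{eq:lasso}
\hat\beta\in\arg\min_{\|\beta\|_1\le R}\ \sum_{i=1}^n(y_i-x_i^T\beta)^2 .
\end{equation}
The classifier $\sign(x^T\hat\beta)$ depends only on the direction of
$\hat\beta$, so we measure the error by
\[
\err(\hat\beta)=\left\|\frac{\hat\beta}{\|\hat\beta\|_2}-\beta^*\right\|_2\le 2,
\]
where the quotient is read as $0$ if $\hat\beta=0$. We write
$\log_+t=\max\{1,\log t\}$, and $C,c$ denote positive absolute constants.

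\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and $\|\beta^*\|_1\le\sqrt s$, and take $R=\sqrt s$. If
$\delta>0$ and
\[
n\ge C\lambda^{-4}\delta^{-2}\,s\log_+\!\Big(\frac{\lambda^2p}{2s}\Big),
\]
then with probability at least $1-13e^{-c\delta\lambda\sqrt n}$ every solution
of \eqref{eq:lasso} satisfies $\err(\hat\beta)^2\le\delta$.
\end{theorem}

We obtain it from the following stronger statement.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:model}, let $\delta>0$, and suppose that either
\begin{itemize}
\item[(a)] $R\ge\lambda\|\beta^*\|_1$ and $d=R^2/(\lambda\delta)^2$; or
\item[(b)] $R=\lambda\|\beta^*\|_1$ and $\beta^*$ has at most $d$ nonzero entries.
\end{itemize}
If $n\ge C(\lambda\delta)^{-2}\,d\log(e+p/d)$, then with probability at least
$1-4e^{-c\lambda^2\delta^2n}$ every solution of \eqref{eq:lasso} satisfies
$\err(\hat\beta)\le\delta$.
\end{theorem}

\begin{remark}[The corrections]\label{rem:corrections}
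Theorem~1 of \citet{liujia} is printed with
\begin{itemize}
\item[(i)] $\err(\hat\beta)$ in place of $\err(\hat\beta)^2$,
\item[(ii)] the radius $s$ in place of $\sqrt s$,
\item[(iii)] no factor $\lambda^{-4}$ in the sample size.
\end{itemize}
We do not prove that statement, because it is false.
Section~\ref{sec:examples} shows that any one of (i)--(iii) alone makes
Theorem~\ref{thm:main} fail. (If their $C$ is allowed to depend on $F$, then
(iii) is only a matter of notation.) We have also written $\log_+$ for $\log$,
since otherwise the condition on $n$ is empty when $\lambda^2p\le2s$.

Theorem~\ref{thm:main} is the statement to which their argument points. Their
key inequality is taken from \citet{pv13}, whose Theorem~1.1 bounds the
\emph{squared} error. Their Theorem~3 uses the radius $\sqrt s$. The sample
size reached in the proof of their Theorem~2 is, after substitution of its
parameters, a constant times $\lambda^{-4}\delta^{-2}s\log(\lambda^2p/(2s))$.
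\end{remark}

\begin{remark}[The printed conclusion]
Theorem~\ref{thm:general}(a) with $R=s$ gives the printed conclusion for the
printed estimator once
$n\ge C(\lambda\delta)^{-4}s^2\log(e+\lambda^2\delta^2p/s^2)$. By
Section~\ref{sec:examples}, the order $(\lambda\delta)^{-4}s^2$ cannot be
lowered. Part (b) shows that the printed order $\delta^{-2}s\log(p/s)$ does
suffice for the unsquared error if $F$ is fixed, $\beta^*$ is exactly
$s$-sparse and the radius is tuned exactly.
\end{remark}

\begin{remark}[Earlier proofs]
The rates are not new. With probability $0.99$ they follow from Theorems~1.4
and~1.9 of \citet{pv16}, which cover general convex constraints. That route
needs Gordon's escape through the mesh theorem, a bound on the supremum of the
noise process, and an estimate of the local mean width of the $\ell_1$ ball.
\citet{liujia} start from the main theorem of \citet{pv13} and compare three
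optimization problems.

The closest work in method is \citet{lecue}, who averages an excess risk
inequality over Maurey's random approximation, as we do in
Section~\ref{sec:ball}. He assumes bounded variables, and obtains the
inequality on segments between grid points from Talagrand's inequality,
symmetrization, contraction and peeling. Here the grid is centered at the
unconstrained population minimizer, so single points suffice, and homogeneity
takes the place of boundedness. Maurey's method has also been used for separate
steps of the usual analysis: by \citet{oliveira} for restricted eigenvalues and
by \citet{bellec} for local mean widths. Applying it to the loss itself makes
both steps unnecessary.
\end{remark}

\section{Proofs}
\label{sec:proofs}

Let $X$ be the $n\times p$ matrix with rows $x_i^T$, let $y=(y_1,\dots,y_n)^T$,
and put $z=y-\lambda X\beta^*$. The excess loss of $\lambda\beta^*+h$ over
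$\lambda\beta^*$ is the convex quadratic
\[
D(h)=\frac1n\|z-Xh\|_2^2-\frac1n\|z\|_2^2=\frac1n\|Xh\|_2^2-\frac2n\,z^TXh .
\]
We use two statements. The first concerns one fixed vector, and the second is
its consequence for a whole $\ell_1$ ball. In both, $0<\varepsilon\le1/2$.

\begin{theorem}\label{thm:point}
For each fixed $v\in\mathbb R^p$, with probability at least
$1-4e^{-n\varepsilon^2/144}$,
\begin{equation}\label{eq:point}
\Big|\frac1n\|Xv\|_2^2-\|v\|_2^2\Big|\le\varepsilon\|v\|_2^2
\qquad\text{and}\qquad
\Big|\frac1n\,z^TXv\Big|\le\varepsilon\|v\|_2 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ball}
Let $\rho>0$, $k=\lceil\rho^2/\varepsilon^2\rceil$ and $N=(e+2ep/k)^k$. With
probability at least $1-4Ne^{-n\varepsilon^2/144}$,
\begin{equation}\label{eq:ball}
D(h)\ge\tfrac14\|h\|_2^2-6\varepsilon^2
\qquad\text{for all $h$ with }\|h\|_1\le\rho .
\end{equation}
\end{theorem}

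We first deduce the main results from these.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\delta\le2$. Then $d\ge1/4$ in both cases, as
$\|\beta^*\|_1\ge1$. Take $\varepsilon=\lambda\delta/10$ and
$\rho=20\varepsilon\sqrt d$. Then $k=\lceil400d\rceil\le404d$, so
$\log N\le404\,d\log(e+p/d)$. With $c=1/28800$ and $C=404/c$ we have
$\log N\le c\lambda^2\delta^2n$ and $n\varepsilon^2/144=2c\lambda^2\delta^2n$.
Hence \eqref{eq:ball} holds with probability at least
$1-4e^{-c\lambda^2\delta^2n}$. On this event,
\begin{equation}\label{eq:implication}
\|h\|_1\le\rho\ \text{ and }\ D(h)\le0\qquad\Longrightarrow\qquad
\|h\|_2<5\varepsilon .
\end{equation}
Let $\hat h=\hat\beta-\lambda\beta^*$. Since $\lambda\beta^*$ is feasible,
$D(\hat h)\le0$. In case (a), $\|\hat h\|_1\le2R=\rho$, so
$\|\hat h\|_2<5\varepsilon$.

In case (b) we use the standard cone argument. If $S$ is the support of
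$\beta^*$, then $\|\lambda\beta^*+\hat h\|_1\le\|\lambda\beta^*\|_1$ gives
$\|\hat h_{S^c}\|_1\le\|\hat h_S\|_1$, and so
$\|\hat h\|_1\le2\sqrt d\,\|\hat h\|_2$. Suppose $\|\hat h\|_2\ge5\varepsilon$.
Then $h=5\varepsilon\hat h/\|\hat h\|_2$ has $\|h\|_1\le\rho$, and $D(h)\le0$
because $D$ is convex and $D(0)=0$. This contradicts \eqref{eq:implication}.

In both cases $\|\hat h\|_2<\lambda\delta/2\le\lambda$. Thus $\hat\beta\ne0$, and
\[
\err(\hat\beta)
\le\Big\|\frac{\hat\beta}{\|\hat\beta\|_2}-\frac{\hat\beta}{\lambda}\Big\|_2
+\Big\|\frac{\hat\beta}{\lambda}-\beta^*\Big\|_2
=\frac{\big|\lambda-\|\hat\beta\|_2\big|+\|\hat h\|_2}{\lambda}
\le\frac{2\|\hat h\|_2}{\lambda}<\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta\le4$. Apply Theorem~\ref{thm:general}(a) with $R=\sqrt s$
and with $\sqrt\delta$ in place of $\delta$. It requires
$n\ge C\lambda^{-4}\delta^{-2}s\log(e+\lambda^2\delta p/s)$. For
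$t=\max\{e,\lambda^2p/(2s)\}$ we have $e+\lambda^2\delta p/s\le9t\le t^4$, so the
hypothesis of Theorem~\ref{thm:main} with constant $4C$ suffices. For
$r=\delta\lambda\sqrt n$ we have $\lambda^2\delta n\ge r^2/4\ge r-1$, so the
failure probability is at most $4e^{c}e^{-cr}\le13e^{-cr}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

By homogeneity we may take $\|v\|_2=1$. Put $g=x_1^T\beta^*$ and $u=x_1^Tv$.
Both are standard normal, and $z_1=y_1-\lambda g$. Each expression inside the
absolute values in \eqref{eq:point} is an average of $n$ independent copies of
a variable $W$, namely $W=u^2-1$ or $W=z_1u$.

In both cases $EW=0$. For the second, write $u=ag+w$ with $a=v^T\beta^*$ and
with $w$ centered and independent of $g$. Then
\[
E[z_1u]=E\big[(F(g)-\lambda g)(ag+w)\big]=a(\lambda-\lambda)=0,
\]
which is Brillinger's observation. Since $|z_1u|\le|u|+|g||u|$, in both cases
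$|W|\le1+u^2+g^2/2$. By convexity of the exponential,
\[
Ee^{|W|/6}\le e^{1/6}\Big(\tfrac23Ee^{u^2/4}+\tfrac13Ee^{g^2/4}\Big)
=e^{1/6}\sqrt2<2 .
\]
The rest is the usual proof of Bernstein's inequality. For $|\theta|\le1$ the
power series gives $e^{\theta t}\le1+\theta t+\theta^2(e^{|t|}-1)$, so
$Ee^{\theta W/6}\le1+\theta^2\le e^{\theta^2}$. Markov's inequality with
$\theta=\pm\varepsilon/12$ gives
\[
P\Big(\Big|\frac1n\sum_{i=1}^nW_i\Big|>\varepsilon\Big)
\le2\exp\Big(\frac{n\varepsilon^2}{144}-\frac{n\varepsilon^2}{72}\Big)
=2e^{-n\varepsilon^2/144}.
\]
Adding the bounds for the two choices of $W$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}
\label{sec:ball}

Let $A=\{0,\pm\rho e_1,\dots,\pm\rho e_p\}$, where the $e_j$ are the coordinate
vectors. Let $G\supset A$ be the set of averages of $k$ elements of $A$, with
repetitions allowed. Then $|G|\le\binom{2p+k}{k}\le N$. By a union bound,
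\eqref{eq:point} holds for all $v\in G$ with the stated probability. Fix data
for which it does. Then $\frac1n\|Xv\|_2^2\le2\rho^2$ for $v\in A$, and
\begin{equation}\label{eq:grid}
D(v)\ge\tfrac12\|v\|_2^2-2\varepsilon\|v\|_2\ge\tfrac14\|v\|_2^2-4\varepsilon^2
\qquad\text{for }v\in G .
\end{equation}

Now let $\|h\|_1\le\rho$. Let the random vector $U$ equal $\rho\sign(h_j)e_j$
with probability $|h_j|/\rho$ for $j=1,\dots,p$, and $0$ with the remaining
probability. Let $V\in G$ be the average of $k$ independent copies of $U$.
Write $E'$ for expectation over these draws only, so that $E'V=E'U=h$. Since
$D$ is quadratic,
\[
E'D(V)-D(h)=\frac{E'\|X(V-h)\|_2^2}{n}
=\frac{E'\|XU\|_2^2-\|Xh\|_2^2}{nk}\le\frac{2\rho^2}{k}\le2\varepsilon^2 .
\]
By \eqref{eq:grid} and Jensen's inequality,
$E'D(V)\ge\frac14\|h\|_2^2-4\varepsilon^2$. These two bounds give
\eqref{eq:ball}. \qed

\section{Counterexamples}
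\label{sec:examples}

We now justify Remark~\ref{rem:corrections}. Slow rates under an $\ell_1$
assumption are familiar. See \citet[Section~3.1]{pv13} for noisy labels, and
\citet{cmy} for uniform recovery from noiseless labels. For the Lasso they
occur already at $\beta^*=e_1$, because it spends the unused part of its radius
on fitting noise.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model} with $\beta^*=e_1$. Let $n\to\infty$, and let $F$, $p$
and $R\ge1$ depend on $n$ in such a way that $R\sqrt n=o(p)$ and
$p=o(\lambda^2n)$. Then, with probability tending to one, every solution of
\eqref{eq:lasso} satisfies
\[
\err(\hat\beta)\ge\frac{R}{6\lambda\sqrt p}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ball} with $\rho=2R$ and
$\varepsilon^2=p/(20n)=o(\lambda^2)$. Here $k=\lceil80R^2n/p\rceil=o(p)$, so
$\log N=o(p)$, while $n\varepsilon^2=p/20\to\infty$. Thus \eqref{eq:ball} holds
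with probability tending to one. On that event every solution satisfies
\begin{equation}\label{eq:two}
D(\hat\beta-\lambda e_1)\ge-6\varepsilon^2=-\frac{3p}{10n},
\qquad
\|\hat\beta\|_2\le\lambda+5\varepsilon=(1+o(1))\lambda .
\end{equation}

Next we show that unconstrained least squares reaches a smaller loss. Let $\Pi$
be the orthogonal projection onto the span of the last $p-1$ columns of $X$.
Choosing $h$ with $Xh=\Pi z$ gives $\min_{\mathbb R^p}D\le-\|\Pi z\|_2^2/n$. The
law of the binary label $y_i$ given $x_i$ depends only on the first coordinate
of $x_i$, so these columns are independent of $z$. For large $n$ we have $p<n$,
and by rotation invariance $\|\Pi z\|_2^2$ has the law of
\[
\|z\|_2^2\;\frac{g_1^2+\dots+g_{p-1}^2}{g_1^2+\dots+g_n^2},
\]
where the $g_i$ are i.i.d.\ standard normal and independent of $z$. We have
$Ez_1^2=1-\lambda^2>0.36$ and $Ez_1^4\le E(1+|Z|)^4$. Chebyshev's inequality,
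applied to the three sums of squares, shows that $\|\Pi z\|_2^2\ge p/3$ with
probability tending to one.

On both events, \eqref{eq:two} shows that no solution of \eqref{eq:lasso} is a
global minimizer of the loss. An interior solution would be one, by convexity,
so $\|\hat\beta\|_1=R$. Since $1\le0.8R/\lambda$, for large $n$ we get
\[
\sqrt p\,\err(\hat\beta)
\ge\Big\|\frac{\hat\beta}{\|\hat\beta\|_2}-e_1\Big\|_1
\ge\frac{R}{\|\hat\beta\|_2}-1
\ge(0.2-o(1))\frac R\lambda\ge\frac{R}{6\lambda}.\qedhere
\]
\end{proof}

Take $p=\lceil a_nR\sqrt n\rceil$, where $a_n\to\infty$ and
$a_nR=o(\lambda^2\sqrt n)$. With probability tending to one,
\begin{equation}\label{eq:lower}
\err(\hat\beta)^2\ge\frac{R}{37\,a_n\lambda^2\sqrt n}.
\end{equation}
Accuracy $\err(\hat\beta)\le\delta$ then requires
$n\ge(37a_n)^{-2}R^2(\lambda\delta)^{-4}$. Since $a_n$ may grow arbitrarily
slowly, the order $R^2(\lambda\delta)^{-4}$ in Theorem~\ref{thm:general}(a)
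cannot be lowered.

For the three items of Remark~\ref{rem:corrections}, take $\beta^*=e_1$,
$a_n=\log n$ and $\delta=n^{-1/3}$. Use the link
$F(t)=\lambda\sqrt{\pi/2}\,\sign(t)$, which realizes any prescribed
$\lambda\in(0,\sqrt{2/\pi}]$. By \eqref{eq:lower}, each of the following holds
with probability tending to one.
\begin{itemize}
\item[(i)] If $R=s=1$ and $\lambda=1/2$, then
$\err(\hat\beta)\ge n^{-1/4-o(1)}>\delta$. So the square cannot be removed.
\item[(ii)] If $R=s=n^{1/4}$ and $\lambda=1/2$, then
$\err(\hat\beta)^2\ge n^{-1/4-o(1)}>\delta$. So the radius cannot be $s$.
\item[(iii)] If $R=s=1$ and $\lambda=n^{-1/8}$, then
$\err(\hat\beta)^2\ge n^{-1/4-o(1)}>\delta$. So the factor $\lambda^{-4}$ cannot
be dropped.
\end{itemize}
In all three cases $\lambda^2p/s\to\infty$,
$\delta^{-2}s\log(\lambda^2p/(2s))=o(n)$ and $\delta\lambda\sqrt n\to\infty$.
Hence, whatever $C$ and $c$ are, the altered theorem applies for large $n$ and
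asserts the opposite inequality with probability tending to one. In example (i)
the radii $s$ and $\sqrt s$ coincide and $F$ is fixed. It therefore refutes the
printed statement even if the constants may depend on $F$ and $s$.

\section{Conclusions}
\label{sec:conclusions}

The Lasso recovers the direction of a single index classifier for two reasons.
The residual $y_i-\lambda x_i^T\beta^*$ is uncorrelated with $x_i$, and a
quadratic loss on an $\ell_1$ ball is controlled by its values on a small grid.
A scalar tail bound is all that is needed to join these facts. The proofs in
Section~\ref{sec:proofs} use only $|y_i|\le1$, so Theorems~\ref{thm:main}
and~\ref{thm:general} also hold for labels coded by $0$ and $1$, and for any
response in $[-1,1]$.

\end{document}
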